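# Recognizing Regular Languages from Subsequence Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counting subsequence kernel is the rational kernel that describes a string by the number of occurrences of each of its subsequences. We determine exactly which regular languages can be recognized from finitely many of these features, by a classifier of any kind. They are the languages whose minimal automaton avoids one three-state pattern and whose strongly connected components are nilpotent covers of certain canonical quotient graphs. This can be tested in polynomial time. The piecewise-testable languages and the nilpotent group languages are the two extreme cases. The class also contains languages of arbitrarily large dot-depth, and languages that no Boolean combination of equations and congruences in the counts can define. In algebraic terms, we characterize the finite monoids that are images of submonoids of nilpotent groups. We further show that, for star-free languages, a hyperplane is as powerful as an arbitrary classifier, and that decidability extends to counts of gapped patterns of n-grams.

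## 1 Motivation

Kontorovich, Cortes, and Mohri [8] proved that the kernel recording which subsequences occur in a string separates exactly the piecewise-testable languages. The same authors then asked which languages are separated by a given rational kernel [5]. Their structure and margin theorems assume that the features take finitely many values. To meet that assumption, they start from the one-state transducer that counts subsequences and remove its multiplicities.

This leaves open what the multiplicities say about a language. The *$k$-deck* of a string lists the number of occurrences of each subsequence of length at most $k$. Call a language *count-determined* if, for some $k$, membership depends only on the $k$-deck. These are the languages for which some classifier, linear or not, can be correct using finitely many counts. For every other language and every $k$, there is a distribution on two strings on which every classifier of $k$-decks has error $1/2$.

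Two classical theorems describe what can be done with part of the information in a deck. Testing whether counts are zero gives the languages with $\mathcal J$-trivial syntactic monoid (Simon [17]). Reducing counts modulo an integer gives the languages recognized by finite nilpotent groups (Eilenberg [6], Thérien [19]).

To our knowledge, no corresponding theorem was known for the counts themselves. Equality of decks has been studied as $k$-binomial equivalence [14, 9], and hyperplanes in the space of counts as planar languages [4]. Mal'cev nilpotency of the syntactic monoid, studied in [1], is a necessary condition.

This paper gives the characterization, together with a polynomial-time test (Theorems 1 and 3). The answer is not a combination of the two classical ones. For instance, $(aa)^*b^+a^*$ is count-determined because the length of its first block is the ratio of the counts of $ab$ and $b$. We will see that equations and congruences cannot replace this division. For star-free languages, on the other hand, every count-determined language is linearly separable with a positive margin (Theorem 2).

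The main difficulty is that a deck does not reveal where a run passes from one component of an automaton to the next. We show that two strings with the same deck of high order can be replaced by a single word in letters and inverse letters. This word imitates the first string in the automaton of the language and the second in the automaton that reads from the right.

Several ingredients come from earlier work. The alignment in Lemma 4 adapts Klíma's proof of Simon's theorem [7], with letters replaced by arcs of an infinite Cayley graph. Lemma 3 is in the spirit of proofs of the Ribes–Zalesskii product theorem [2]. Our refinement of the states of a component is closely related to the computation of pro-$p$ closures [12], and to the component test of Yang et al. [20] for the counting logic C-RASP.

Section 2 fixes notation. Section 3 proves the characterization. Section 4 treats linear separation and learning. Section 5 gives the algorithm, examples, and the extension to n-grams.

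## 2 Preliminaries

This section collects the definitions and standard facts used below.

### 2.1 Subsequence Counts

Let $\Sigma$ be a finite alphabet and $F$ the free group over $\Sigma$. We write $\binom{x}{z}$ for the number of occurrences of $z$ as a subsequence of $x$. The *counting subsequence kernel* is
$$K(x,y)=\sum_z\binom xz\binom yz.$$

Let $R_k$ be the algebra of complex polynomials in non-commuting variables $\xi_a$, $a\in\Sigma$, modulo the monomials of degree greater than $k$. Its elements with constant term 1 form a group $U_k$. Define a morphism $\Phi_k:F\to U_k$ by $\Phi_k(a)=1+\xi_a$. The coefficients of $\Phi_k(w)$ are integers, and for $w\in\Sigma^*$ they form the $k$-deck of $w$.

We write $x\equiv_k y$ if $\Phi_k(x)=\Phi_k(y)$. This is a cancellative congruence, and it is preserved by reversal. A language is *$k$-determined* if it is a union of its classes.

A *count polynomial* of degree at most $k$ is a linear combination of the functions $\binom{\cdot}{z}$ with $|z|\le k$. The matrix $\binom xz$ is unitriangular. Hence the coefficients of a count polynomial are determined by its values on $\Sigma^*$, and they are integers exactly when these values are. In that case we call it *integral*.

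We also regard a count polynomial of degree at most $k$ as a linear form on $R_k$. If it vanishes on a set $Y$ of strings, it vanishes on the affine span of $\Phi_k(Y)$. The binomial expansion of $\Phi_k(x)^j$ shows that $f(ux^jv)$ is a polynomial in $j$ for every count polynomial $f$.

We use three standard facts.

- **(F1)** The pointwise product of count polynomials of degrees $k$ and $l$ is a count polynomial of degree at most $k+l$ [11, Ch. 6].
- **(F2)** The kernel of $\Phi_k$ is the $(k+1)$-st term of the lower central series of $F$ [13, Ch. 5]. Thus $\Phi_k(F)$ is nilpotent, and every morphism from $F$ to a nilpotent group of class at most $k$ factors through $\Phi_k$.
- **(F3)** In a finitely generated nilpotent group, every subgroup is an intersection of subgroups of finite index. A subgroup has finite index if its image in the abelianization does [10].

For $a\in\Sigma$, put $f^a(x)=f(xa)$ and $S_af(x)=\sum_{x=yay'}f(y)$. Both operations preserve count polynomials and integrality, and $S_a\binom{\cdot}{z}=\binom{\cdot}{za}$. Telescoping gives
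$$f=f(\epsilon)+\sum_{a\in\Sigma}S_a(f^a-f).\tag{1}$$

The next lemma is the classical Thue–Morse argument, due in this setting to Mal'cev.

**Lemma 1.** *For all strings $u,v$ and all $k$, there are products $u_k\equiv_k v_k$ of copies of $u$ and $v$ whose first factors are $u$ and $v$ respectively, and whose last factors are $u$ and $v$ in some order. If $S$ is a submonoid of $\Sigma^*$, every element of the group generated by $\Phi_k(S)$ has the form $\Phi_k(s)^{-1}\Phi_k(s')$ with $s,s'\in S$.*

*Proof.* Put $u_0=u$, $v_0=v$, $u_{t+1}=u_tv_t$, and $v_{t+1}=v_tu_t$. The identity
$$gh-hg=(g-h)(h-1)-(h-1)(g-h)$$
gives $u_t\equiv_t v_t$ by induction. For $u,v\in S$ we obtain $su\equiv_k s'v$ with $s,s'\in S$, that is, $\Phi_k(u)\Phi_k(v)^{-1}=\Phi_k(s)^{-1}\Phi_k(s')$. Hence the elements of the stated form constitute a group. □

### 2.2 Graphs and Automata

A *graph* has finitely many vertices and a set of edges $q\xrightarrow{a}q'$ with $a\in\Sigma$. It is *deterministic* if the edges leaving any vertex have distinct labels, *co-deterministic* if the edges entering any vertex do, and *reversible* if both hold. A *component* is a strongly connected component, with its internal edges.

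A *path* follows edges forward, and $L_{q,q'}$ denotes the set of labels of paths from $q$ to $q'$. The elements of $L_{q,q}$ are the *loops* at $q$. A *walk* may also follow an edge backward, reading $a^{-1}$.

Let $L$ be a regular language and $\mathcal A$ its minimal complete deterministic automaton, with initial state $q_0$ and set of final states $Q_f$. For a set $X$ of states, put $xX=\{q:qx\in X\}$. The *backward automaton* $\mathcal B$ has the sets $xQ_f$ as vertices, and edges $aX\xrightarrow aX$. It is co-deterministic, and
$$q\in aX\iff qa\in X.\tag{2}$$

**Definition 1.** A *fork* in $\mathcal A$ consists of states $p,q_1,q_2$ with $q_1\ne q_2$ and strings $u,v$ such that $pu=q_1$, $pv=q_2$, and both $u$ and $v$ fix both $q_1$ and $q_2$.

## 3 Properties of Count-Determined Languages

This section first settles the problem for one component and then shows how components fit together.

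### 3.1 Strongly Connected Graphs

Let $G$ be a strongly connected graph, and consider rational-valued functions on its vertices. Let $H_0$ be the space of constants. Let $H_{t+1}$ consist of the functions $h$ for which there are $h_a\in H_t$, $a\in\Sigma$, with
$$h(q')-h(q)=h_a(q)\quad\text{for every edge }q\xrightarrow aq'.\tag{3}$$
These spaces increase and stabilize at a space $H$. In particular, if (3) holds with all $h_a\in H$, then $h\in H$.

**Definition 2.** The *skeleton* $\bar G$ is the quotient graph that identifies two vertices when all functions of $H$ agree on them. We write $\bar q$ for the class of $q$.

**Lemma 2.** *The space $H$ consists of all functions that are constant on classes. The skeleton is reversible. For any vertices $q,q'$ of $\bar G$, there is an integral count polynomial $\chi_{q,q'}$ such that, for every path of $\bar G$ starting at $q$, its value on the label is 1 if the path ends at $q'$ and 0 otherwise.*

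*Proof.* Along an edge $q\xrightarrow aq'$, a product $hg$ changes by $(h_ag+hg_a+h_ag_a)(q)$. By induction, $H_sH_t\subseteq H_{s+t}$. Thus $H$ is a unital algebra separating the classes, which proves the first claim.

Choose a basis of $H$ adapted to the chain $(H_t)$, and choose the functions $h_a$ for each basis element, with $h_a=0$ for the constant one. This defines linear maps $\Delta_a$ that kill $H_0$ and send $H_{t+1}$ into $H_t$. All sufficiently long products of them vanish.

View $M_a=1+\Delta_a$ as a matrix indexed by the vertices of $\bar G$. By (3), an edge $q\xrightarrow aq'$ of $\bar G$ gives $e_qM_a=e_{q'}$, where $e_q$ is a unit row vector. Since $M_a$ is invertible, $\bar G$ is reversible.

Take an injective rational function $h$ on $\bar G$. Expanding the product shows that
$$f(a_1\cdots a_n)=e_qM_{a_1}\cdots M_{a_n}h$$
is a count polynomial, and after scaling $h$ it is integral. It equals $h(q')$ on $L_{q,q'}$. By Newton interpolation, some integer-valued polynomial in one variable equals 1 at $h(q')$ and 0 at the other values of $h$. Composing it with $f$ gives $\chi_{q,q'}$, by (F1). □

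The quotient map $G\to\bar G$ is a *covering* if it maps the edges leaving each vertex $q$ bijectively to those leaving $\bar q$, and likewise for entering edges. Walks of $\bar G$ then lift uniquely from any given origin. The closed walks at $\bar q$ permute the members of that class. They form the *monodromy group*, which up to isomorphism does not depend on $q$.

**Definition 3.** The graph $G$ is *nilpotent* if $G\to\bar G$ is a covering with nilpotent monodromy group. It is *unipotent* if $G=\bar G$.

**Proposition 1.** *Let $G$ be strongly connected, and deterministic or co-deterministic. Then $G$ is nilpotent if and only if all its loop languages $L_{q,q}$ are count-determined. In that case there is a morphism $\nu$ from $F$ to a finite nilpotent group such that the end of any walk in $G$ is determined by its origin and the image of its label under $\nu$.*

*Proof.* Suppose that all loop languages are $k$-determined.

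*Reversibility.* Assume first that $G$ is deterministic. Let $x\in L_{q,q'}$, $y\equiv_kx$, and $r\in L_{q',q}$. Then $ry$ is a loop at $q'$, so $y\in L_{q,q'}$. Thus every $L_{q,q'}$ is $k$-determined.

Given edges $q_1\xrightarrow aq$ and $q_2\xrightarrow aq$, choose $r_i\in L_{q,q_i}$. Lemma 1 gives loops $s_1,s_2$ at $q$ with $s_1r_1a\equiv_ks_2r_2a$. Cancelling $a$ shows that $q_1=q_2$. In the co-deterministic case, apply this argument to the mirror graph. In both cases $G$ is reversible and every $L_{q,q'}$ is $k$-determined.

*Ends of walks.* Fix $q$, and let $\Gamma$ be the image under $\Phi_k$ of the labels of closed walks at $q$. Since $G$ is strongly connected, $\Gamma$ is generated by the images of the loops at $q$. Choose $u_{q'}\in L_{q,q'}$ for each $q'$. The label of any walk from $q$ to $q'$ is mapped into $\Gamma\Phi_k(u_{q'})$.

These cosets are distinct. Indeed, if those of $q'$ and $q''$ agree, Lemma 1 gives loops $s,s'$ with $su_{q'}\equiv_ks'u_{q''}$, so $q'=q''$. By (F3), the cosets remain distinct in a finite quotient of $\Phi_k(F)$, which can be chosen to work for every $q$. This gives $\nu$.

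*Finite index.* Define $\Gamma'\supseteq\Gamma$ in the same way from the closed walks of $\bar G$ at $\bar q$. Let $\lambda:\Gamma'\to\mathbb Q$ be a morphism vanishing on $\Gamma$. Using a spanning tree, give the edges of $\bar G$ rational weights whose signed sum along each closed walk at $\bar q$ is the corresponding value of $\lambda$.

Pulled back to $G$, these weights sum to zero along closed walks, so they are the differences of a function $h$ on $G$. As $\bar G$ is deterministic, the weight of an edge depends only on its label and the class of its origin. By Lemma 2, (3) holds with all $h_a\in H$. Therefore $h\in H$, so $h$ descends to $\bar G$, and $\lambda=0$. It follows that $\Gamma'/\Gamma[\Gamma',\Gamma']$ is finite. By (F3), $\Gamma$ has finite index in $\Gamma'$.

*Covering.* Let $x$ be a loop of $\bar G$ at $\bar q$. Then $\Phi_k(x^m)\in\Gamma$ for some $m\ge1$. Lemma 1 gives loops $s,s'$ at $q$ with $sx^m\equiv_ks'$, so $x^m$ is a loop at $q$. Every edge leaving or entering $\bar q$ begins or ends such a loop $x$, and hence lifts at $q$. Both graphs are reversible, so the quotient map is a covering.

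A walk whose label lies in $\ker\Phi_k$ is closed, by the distinctness of the cosets above. By (F2), the monodromy group has class at most $k$. Thus $G$ is nilpotent.

Conversely, let $G$ be nilpotent, with monodromy of class at most $c$. Fix $q$ and abbreviate $\chi_{\bar q,p}$ to $\chi_p$. Let $g_a$ be the sum of the $\chi_p$ over the vertices $p$ of $\bar G$ with no outgoing $a$-edge. A string labels a path from $\bar q$ exactly when $\sum_aS_a(g_a^2)$ vanishes on it: all terms are non-negative, and the first unreadable letter contributes 1.

For such a string $x$, let $\hat x$ be the sequence of edges of its path. The counts of $\hat x$ are given by count polynomials in $x$. Indeed, if $f$ counts a sequence $z$ of edges and $e$ is the $a$-edge leaving $p$, then $S_a(\chi_pf)$ counts $ze$.

Now take $k$ large, let $x$ be a loop at $q$, and let $y\equiv_kx$. By the above, $y$ is a loop at $\bar q$ and $\hat x\equiv_c\hat y$. Monodromy extends to a morphism on the free group over the edges of $\bar G$, trivial on a spanning tree. By (F2) applied to that free group, $x$ and $y$ have the same monodromy. Hence $y$ is a loop at $q$. □

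### 3.2 Common Walks in Two Skeletons

For vertices $q,q'$ of a skeleton, let $A_{q,q'}\subseteq U_k$ be the complex affine span of $\Phi_k(L_{q,q'})$. Then
$$A_{q,q'}A_{q',q''}\subseteq A_{q,q''},\qquad A_{q,q'}^{-1}\subseteq A_{q',q}.\tag{4}$$
The first inclusion follows from bilinearity. It makes $A_{q,q}-1$ a nilpotent algebra, so $A_{q,q}$ is a group. The second follows by writing $h^{-1}=g(hg)^{-1}$ with $g\in A_{q',q}$. For large $k$, the polynomials $\chi_{q,q'}$ show that the sets $A_{q,q'}$ with $q$ fixed are pairwise disjoint.

**Lemma 3.** *Let $\bar C$ and $\bar D$ be skeletons, and let $\nu:F\to N$ be a morphism to a finite nilpotent group. The following holds for all sufficiently large $k$. Let $q,q'\in\bar C$, let $X,X'\in\bar D$, and let $h\in A_{q,q'}\cap A_{X,X'}$.*

1. *Some word labels both a walk from $q$ to $q'$ and a walk from $X$ to $X'$.*
2. *If $h=\Phi_k(w)$ with $w\in F$, this word can be chosen to have image $\nu(w)$ under $\nu$.*

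*Proof.* We first prove claim 2 when $N$ is a $p$-group. The augmentation ideal of $\mathbb F_p[N]$ is nilpotent. Substituting $\nu(a)-1$ for $\xi_a$ therefore gives integral count polynomials $\theta_\alpha$, $\alpha\in N$, that agree modulo $p$ on $F$ with the indicators of the sets $\nu^{-1}(\alpha)$.

Consider the product graph $\bar C\times\bar D\times N$, where a letter $a$ acts on $N$ by right multiplication by $\nu(a)$. Let $Y$ be the set of vertices that can be reached from $(q,X,1)$ by walks. Put
$$f=\sum_{(q_1,X_1,\alpha)\in Y}\chi_{q,q_1}\,\chi_{X,X_1}\,\theta_\alpha.$$

In the ring of integral count polynomials, let $J_a$ be the ideal of those that vanish at every $x$ for which $xa$ labels a path from $q$. Define $J'_a$ likewise from $X$. Since $\bar C$ is reversible, the following hold modulo $J_a$:

- $\chi_{q,q_1}\equiv0$ if no $a$-edge leaves $q_1$;
- $\chi_{q,q_2}^a\equiv0$ if no $a$-edge enters $q_2$;
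- $\chi_{q,q_2}^a\equiv\chi_{q,q_1}$ if $q_1\xrightarrow aq_2$.

The same relations hold for $\bar D$ modulo $J'_a$, and $\theta^a_{\alpha\nu(a)}\equiv\theta_\alpha$ modulo $p$. Hence, modulo $J_a+J'_a+(p)$, both $f$ and $f^a$ equal the part of the sum defining $f$ that is indexed by the origins of the $a$-edges in $Y$. We can therefore write
$$f^a-f=g_a+g'_a+p\,g''_a$$
with $g_a\in J_a$, $g'_a\in J'_a$, and $g''_a$ integral.

Take $k$ larger than the degrees of the finitely many polynomials and products involved. The polynomial $S_ag_a$ vanishes on $L_{q,q'}$ and hence at $h$. Similarly, $S_ag'_a$ vanishes at $h$. Since $h$ has integer coefficients, (1) gives
$$f(h)\equiv f(\epsilon)\equiv1\pmod p.$$

On the other hand, each $\chi_{q,q_1}$ is constant on $L_{q,q'}$. It can thus be replaced by that constant in any product evaluated at $h$, and the same holds for $\chi_{X,X_1}$. Consequently
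$$f(h)=\sum_{\alpha:\,(q',X',\alpha)\in Y}\theta_\alpha(h).$$
This is non-zero modulo $p$ only if $(q',X',\nu(w))\in Y$, as required.

For claim 1, run the same argument with $N$ trivial, $\theta_1=1$, and $p$ replaced by 0. The congruences modulo $p$ become equalities, and $h$ need not have integer coefficients.

Finally, let $N$ be any finite nilpotent group. By claim 1, the images of the labels of the common walks form a non-empty set, which is a coset of a subgroup of $N$. Such a coset is the product of its projections to the Sylow factors of $N$. Each projection contains that of $\nu(w)$, so the coset contains $\nu(w)$. □

### 3.3 Aligning Two Runs

In this subsection, assume that all components of $\mathcal A$ and $\mathcal B$ are nilpotent. By taking a product, fix one morphism $\nu:F\to N$ that serves for all of them in Proposition 1. Fix $k$ so large that $\nu$ factors through $\Phi_k$ and all statements of Section 3.2 hold for their skeletons. Put $d=2(|\mathcal A|+|\mathcal B|)$, where $|\cdot|$ counts vertices.

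An *arc* is a pair $(g,a)\in U_k\times\Sigma$, regarded as going from $g$ to $g\Phi_k(a)$. A string $x$ traces a sequence $\tilde x$ of arcs from 1 to $\Phi_k(x)$.

Let $C$ be a component, $q\in\bar C$, and $g\in U_k$. These data define a *sheet*. Its *points* are the elements of the sets $gA_{q,q'}$, and those in $gA_{q,q'}$ are said to lie *over* $q'$. Its arcs are the pairs $(h,a)$ such that $h$ lies over a vertex with an outgoing $a$-edge. By (4), the two ends of such an arc lie over the two ends of that edge. Moreover, if $h$ and $h'$ lie over $q'$ and $q''$, then $h^{-1}h'\in A_{q',q''}$. We use the same symbol for a sheet and its set of arcs.

**Definition 4.** A *chain* in $\mathcal A$ or $\mathcal B$ consists of distinct components $C_0,\dots,C_r$, vertices $p_i,p'_i\in C_i$, edges $p'_{i-1}\xrightarrow{a_i}p_i$, and points $z_i,z'_i\in U_k$ such that
$$z_0=1,\qquad z_i^{-1}z'_i\in A_{\bar p_i,\bar p'_i},\qquad z_i=z'_{i-1}\Phi_k(a_i).$$
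It runs from $p_0$ to $p'_r$ and has *endpoint* $z'_r$. Its sheets $T_i$ are given by $(C_i,\bar p_i,z_i)$, and its *markers* are the arcs $\beta_i=(z'_{i-1},a_i)$. A sequence of arcs, not necessarily consecutive, *follows* the chain if it belongs to $T_0^*\beta_1T_1^*\cdots\beta_rT_r^*$.

A path labeled $x$, cut at the edges between components, gives a chain followed by $\tilde x$.

For a chain in $\mathcal A$ we have $\beta_i\notin T_{i-1}$. Otherwise the covering property would give an $a_i$-edge leaving $p'_{i-1}$ inside $C_{i-1}$, contrary to determinism. For a chain in $\mathcal B$ we write $T'_0,\dots,T'_s$ for the sheets and $\rho_1,\dots,\rho_s$ for the markers. Co-determinism gives $\rho_j\notin T'_j$ in the same way.

Let $V$ be the finite-dimensional space of functions on arcs that are, for each letter, polynomials of degree at most $d$ on $U_k$. A sequence $y$ of arcs *contains* $(f_1,\dots,f_n)\in V^n$ if there are positions $t_1<\dots<t_n$ with $f_l(y_{t_l})\neq0$ for all $l$. Two sequences are *similar* if they contain the same tuples of length at most $d$.

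**Lemma 4.** *Suppose that a chain in $\mathcal A$ and a chain in $\mathcal B$ are followed by similar sequences $y$ and $y'$. Then one can go from $(0,0)$ to $(r,s)$ by steps of the following kinds:*

- *$(i,j)\to(i+1,j)$, where $\beta_{i+1}\in T'_j$;*
- *$(i,j)\to(i,j+1)$, where $\rho_{j+1}\in T_i$;*
- *$(i,j)\to(i+1,j+1)$, where $\beta_{i+1}=\rho_{j+1}$.*

*Proof.* For each letter, the sets $T_i$, $T'_j$, $\{\beta_i\}$, $\{\rho_j\}$ are made of at most $d$ affine subspaces in total. For each marker $m$, a product of affine forms therefore gives $f_m\in V$ that is non-zero at $m$ and vanishes on each of these sets that does not contain $m$.

For $0\le i\le r$ and $0\le j\le s$, let $P(i,j)$ say that $y$, or equivalently $y'$, contains
$$(f_{\beta_1},\dots,f_{\beta_i},f_{\rho_{j+1}},\dots,f_{\rho_s}).$$
Declare $P$ false outside this range. Then $P(0,0)$ holds, and so does every $P(i,s)$. Within the range, decreasing $i$ or increasing $j$ preserves $P$. We need two observations.

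**(a)** If $j<s$, $P(i,j)$ holds, and $P(i+1,j)$ fails, then either $\rho_{j+1}\in T_i$, or $i<r$ and $\rho_{j+1}=\beta_{i+1}$.

To see this, take positions $t_1<t_2<\cdots$ witnessing $P(i,j)$ in $y$. Let $b_l$ be the position of $\beta_l$ in $y$, with $b_0=0$. Since $f_{\beta_l}$ vanishes on $T_{l-1}$, induction gives $t_l\ge b_l$ for $l\le i$. Thus $t_{i+1}>b_i$. If $i<r$ and $t_{i+1}>b_{i+1}$, the positions $b_1,\dots,b_{i+1},t_{i+1},\dots$ would witness $P(i+1,j)$. So the arc at $t_{i+1}$ lies in $T_i$ or equals $\beta_{i+1}$. As $f_{\rho_{j+1}}$ is non-zero there, (a) follows.

**(b)** If $i>0$, $P(i,j)$ holds, and $P(i,j-1)$ fails, then either $\beta_i\in T'_j$, or $j>0$ and $\beta_i=\rho_j$.

This is the same argument applied to $y'$ from the right.

We now move from $(0,0)$ while maintaining three conditions, all of which hold initially:
$$P(i,j),\qquad\neg P(i+1,j-1),\qquad P(i,j-1)\Rightarrow\rho_j\in T_i.$$
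Let $(i,j)\ne(r,s)$.

Suppose that $P(i+1,j)$ holds. By (b), either $\beta_{i+1}\in T'_j$ or $\beta_{i+1}=\rho_j$. In the latter case $P(i+1,j)$ is the same statement as $P(i,j-1)$, so $\beta_{i+1}\in T_i$, which is impossible. We therefore step to $(i+1,j)$. The last two conditions hold there because $P(i+1,j-1)$ fails.

Suppose that $P(i+1,j)$ fails. Then $j<s$, and (a) applies. If $\rho_{j+1}\in T_i$, we step to $(i,j+1)$, where the three conditions are immediate. Otherwise $\rho_{j+1}=\beta_{i+1}$, and we step to $(i+1,j+1)$. There the first condition is the same statement as $P(i,j)$, and the other two hold because $P(i+1,j)$ fails. □

**Proposition 2.** *Consider a chain in $\mathcal A$ from $q$ to $q'$ and a chain in $\mathcal B$ from $X$ to $X'$, with the same endpoint and followed by similar sequences. Assume either that both chains come from paths, or that all components of $\mathcal A$ and $\mathcal B$ are unipotent. Then $q\in X$ if and only if $q'\in X'$.*

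*Proof.* Let $(i_0,j_0),\dots,(i_m,j_m)$ be the pairs visited in Lemma 4. The $l$-th step uses a marker, which goes from a point $g'_{l-1}$ to a point $g_l$ and carries a letter $c_l$. Put $g_0=1$, and let $g'_m$ be the common endpoint. By the conditions on the steps, $g_l$ and $g'_l$ are points of both $T_{i_l}$ and $T'_{j_l}$.

Apply Lemma 3 to $g_l^{-1}g'_l$. It gives a word $w_l$ that labels, in each of the two skeletons, a walk from the vertex under $g_l$ to the vertex under $g'_l$. If the chains come from paths, all these points belong to $\Phi_k(F)$, and we also arrange that $\nu(w_l)=\nu(g_l^{-1}g'_l)$. Put
$$W=w_0c_1w_1\cdots c_mw_m.$$

Use the notation of Definition 4 for the chain in $\mathcal A$. The stages with $i_l=i$ contribute a factor of $W$ that labels a walk from $\bar p_i$ to $\bar p'_i$ in $\bar C_i$. Lift this walk to $C_i$, starting at $p_i$. If $C_i$ is unipotent, the lift ends at $p'_i$. If the chains come from paths, its label has image $\nu(z_i^{-1}z'_i)$, as does the label of the original path from $p_i$ to $p'_i$. By Proposition 1, the lift again ends at $p'_i$. For $i<r$, the next letter of $W$ is $a_{i+1}$.

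Thus $W$ labels a walk from $q$ to $q'$ in $\mathcal A$. By the same argument, it labels a walk from $X$ to $X'$ in $\mathcal B$. Follow the two walks together. By (2), whether the current state of $\mathcal A$ belongs to the current vertex of $\mathcal B$ never changes. □

It remains to see that similarity can be read from a deck. Put $k^*=d(2dk+1)$.

**Lemma 5.** *For $f,f'\in V^n$ with $n\le d$, the function*
$$\sigma_{f,f'}(x)=\sum_{t_1<\dots<t_n}\ \prod_{l=1}^n(f_lf'_l)(\tilde x_{t_l})$$
*is a count polynomial of degree at most $k^*$. Its coefficients are polynomials over $\mathbb Q$ in those of $f$ and $f'$. The sequence $\tilde x$ contains $f$ if and only if $\sigma_{f,f'}(x)\ne0$ for some $f'$.*

*Proof.* Start with $\sigma_0=1$ and put
$$\sigma_l=\sum_aS_a\big(\sigma_{l-1}\cdot(f_lf'_l)(\Phi_k(\cdot),a)\big).$$
Then $\sigma_n=\sigma_{f,f'}$. By (F1), each step adds at most $2dk+1$ to the degree and has rational structure constants.

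If $\tilde x$ does not contain $f$, every term of the sum vanishes. If it does, obtain $f'$ by conjugating the coefficients of $f$. The arcs of $\tilde x$ have real coordinates, so all terms are then non-negative and one is positive. □

### 3.4 Characterization

**Theorem 1.** *For a regular language $L$, the following are equivalent.*

1. *$L$ is count-determined.*
2. *The minimal automaton $\mathcal A$ has no fork, and all its components are nilpotent.*
3. *All components of $\mathcal A$ and $\mathcal B$ are nilpotent.*

*Proof.* $1\Rightarrow2$. Let $L$ be $k$-determined. Since $\equiv_k$ is a congruence and $\mathcal A$ is minimal, equivalent strings act identically on the states. The loop languages are therefore $k$-determined, and Proposition 1 applies. In a fork, the strings $u_k\equiv_kv_k$ of Lemma 1 would send $p$ to the distinct states $q_1$ and $q_2$.

$2\Rightarrow3$. By Proposition 1, all loop languages of $\mathcal A$ are $k$-determined for some $k$. Let $xX=X$ in $\mathcal B$, and let $y\equiv_kx$. Choose $m\ge1$ such that $u=x^m$ acts idempotently on the states of $\mathcal A$, and put $v=yx^{2m-1}\equiv_ku^2$.

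For every state $p$, both $pu$ and $pv$ are fixed by $u$, and hence by $v$. As there is no fork, $pu=pv$. It follows that $yX=vX=uX=X$. The loop languages of $\mathcal B$ are thus $k$-determined, and Proposition 1 applies again.

$3\Rightarrow1$. Take $k$ and $k^*$ as in Section 3.3, and let $u\equiv_{k^*}v$. By Lemma 5, $\tilde u$ and $\tilde v$ are similar. The path of $u$ from $q_0$ in $\mathcal A$ and the path of $v$ from $vQ_f$ to $Q_f$ in $\mathcal B$ give chains with the same endpoint. By Proposition 2, $q_0\in vQ_f$ if and only if $q_0u\in Q_f$. That is, $v\in L$ if and only if $u\in L$. □

**Corollary 1.** *Let $\eta:\Sigma^*\to M$ be a morphism onto a finite monoid. Then $M$ is a homomorphic image of a submonoid of a nilpotent group if and only if every language $\eta^{-1}(m)$ satisfies condition 2 of Theorem 1.*

*Proof.* If $M$ is such an image, lift the images of the letters to the group. By (F2), $\eta$ is constant on the classes of some $\equiv_k$. Conversely, if every $\eta^{-1}(m)$ is $k$-determined, then $M$ is an image of $\Phi_k(\Sigma^*)\subseteq\Phi_k(F)$. □

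## 4 Linear Separation and Learning Guarantees

This section determines when the arbitrary classifier of Theorem 1 can be replaced by a hyperplane.

### 4.1 Linear Separation

By unitriangularity, the functions $K(y,\cdot)$ span the real count polynomials. Hence $L$ is linearly separable by $K$, in the sense of [5], exactly when $L=\{x:f(x)>0\}$ for a real count polynomial $f$.

We use Schützenberger's theorem [6]: $L$ is star-free if and only if, for every $x$, the strings $x^m$ and $x^{m+1}$ act identically on $\mathcal A$ for large $m$.

**Theorem 2.** *For a regular language $L$, the following are equivalent.*

1. *$L$ is linearly separable by $K$.*
2. *$L$ is star-free and count-determined.*
3. *$\mathcal A$ has no fork, and all its components are unipotent.*
4. *$L$ is a finite Boolean combination of zero sets of integral count polynomials.*

*In that case $L$ is separated by an integral count polynomial $f$ with $|f|\ge1$ everywhere, and hence with positive margin.*

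*Proof.* $1\Rightarrow2$. A separable language is count-determined. The sign of the polynomial $j\mapsto f(ux^jv)$ is eventually constant, and finitely many pairs $(u,v)$ suffice to distinguish the actions of strings on $\mathcal A$. So $L$ is star-free.

$2\Rightarrow3$. By Theorem 1, there is no fork, and each component of $\mathcal A$ or $\mathcal B$ covers its skeleton. Let $x$ label a path between vertices $q,q'$ of one class. Then $x$ permutes that class, so $x^m$ is a loop at $q$ for arbitrarily large $m$, while $x^{m+1}$ leads from $q$ to $q'$. Star-freeness forces $q=q'$. The components of both automata are therefore unipotent.

$3\Rightarrow2$. By Theorem 1, $L$ is count-determined. If $qx^m=q$ with $m\ge1$, the polynomial $j\mapsto\chi_{q,q}(x^j)$ equals 1 at every multiple of $m$, and hence at $j=1$. Thus $qx=q$, and $L$ is star-free.

$2\Rightarrow4$. We use the notation of Section 3.3. All components are unipotent, as shown above. Put $b=d+\sum_{n\le d}n(\dim V)^n$. A *certificate* for $g\in U_{k^*}$ consists of:

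- a chain in $\mathcal A$ from $q_0$ to a final state, whose endpoint is the truncation of $g$ to $U_k$;
- a sequence $y$ of at most $b$ arcs that follows this chain and that, for $n\le d$, contains exactly those $f\in V^n$ for which some $f'$ has $\sigma_{f,f'}(g)\ne0$.

We claim that $x\in L$ if and only if $\Phi_{k^*}(x)$ has a certificate.

Let $x\in L$, and take the chain of its run. For each $n\le d$, the multilinear forms $f\mapsto\prod_lf_l(\tilde x_{t_l})$ with $t_1<\dots<t_n$ span a space of dimension at most $(\dim V)^n$. Choose a basis among them. Keep the positions used by these bases and the positions of the markers. The resulting subsequence has length at most $b$, follows the chain, and is similar to $\tilde x$. By Lemma 5, it completes a certificate.

Conversely, the sequence in a certificate for $\Phi_{k^*}(x)$ is similar to $\tilde x$. Apply Proposition 2 to its chain and to the path of $x$ from $xQ_f$ to $Q_f$. This gives $x\in L$ and proves the claim.

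A certificate involves finitely many discrete choices and a bounded number of complex parameters, and the spaces $A_{q,q'}$ are defined over $\mathbb Q$. Its existence is therefore a first-order property of the coordinates of $g$ in the field $\mathbb C$, with rational constants. By quantifier elimination for algebraically closed fields [15], every such property is a Boolean combination of polynomial equations with integer coefficients. By (F1), these become equations in integral count polynomials when $g=\Phi_{k^*}(x)$.

$4\Rightarrow1$. Let $f_1,\dots,f_m$ be the polynomials. Choose signs $\varepsilon_Z$ such that $x\in L$ exactly when $\varepsilon_{Z(x)}=1$, where $Z(x)=\{i:f_i(x)\ne0\}$. Put
$$B=\prod_i(1+f_i^2),\qquad f=\sum_{Z\subseteq\{1,\dots,m\}}\varepsilon_Z\,B^{|Z|}\prod_{i\in Z}f_i^2.$$
At a string $x$, only the subsets of $Z=Z(x)$ contribute. The term of $Z$ has absolute value at least $B^{|Z|}$, and the others total at most $B^{|Z|-1}(B-1)$. So $f(x)$ is a non-zero integer of sign $\varepsilon_Z$. □

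### 4.2 Learning

Cortes et al. [5] derived a Boolean normal form and a positive margin from finiteness of the range. Theorem 2 shows that, for regular languages, analogues of both survive when the multiplicities are kept.

If $L$ has a separator of degree $k$, it belongs to a class of halfspaces of dimension $\sum_{t\le k}|\Sigma|^t$. Any consistent hyperplane for the kernel truncated at order $k$ then learns $L$, under every distribution, from a sample whose size does not depend on the lengths of the strings.

A general $k$-determined language has a weaker guarantee. Strings of length at most $n$ have at most $(n+1)^c$ different $k$-decks, where $c=\sum_{t\le k}t|\Sigma|^t$. This number bounds the VC-dimension of the class of all classifiers of such decks. For fixed $k$, any consistent classifier of decks therefore learns the language from a sample of size polynomial in $n$.

## 5 Algorithm for Count-Determined Languages

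This section turns Theorem 1 into a decision procedure and applies it.

```
COUNT-DETERMINED(A)
 1  minimize A
 2  if, for some p and q1 ≠ q2, both (q1,q1,q2) and (q2,q1,q2)
       are reachable from (p,q1,q2) in A × A × A
 3     then return NO
 4  for each component C of A
 5     do Π ← {C}
 6        repeat compute a basis of the functions h satisfying (3)
                    with every h_a constant on the blocks of Π
 7               split the blocks of Π by the values of this basis
 8        until Π is unchanged
 9        if C → C/Π is not a covering with nilpotent monodromy
10           then return NO
11  return YES
```

**Theorem 3.** *Given a deterministic automaton for $L$, one can decide in polynomial time whether $L$ is count-determined, and whether it is linearly separable by $K$.*

*Proof.* Line 2 detects forks. By Lemma 2 and induction, every function found in line 6 belongs to $H$. When $\Pi$ is stable, induction on $t$ shows that every function of $H_t$ is constant on its blocks. Hence $C/\Pi=\bar C$.

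There are at most $|C|$ rounds, and each solves a linear system with coefficients in $\{0,\pm1\}$. The covering condition is checked directly. A spanning tree of $\bar C$ gives generators of the monodromy group, and nilpotence of a permutation group given by generators can be tested in polynomial time [16]. Correctness follows from Theorem 1.

By Theorem 2, $L$ is linearly separable exactly when the answer is YES and every final partition consists of singletons. □

### 5.1 Examples

*The classical cases.* If every component is a single state, only the fork condition remains. This case contains the piecewise-testable languages. If $\mathcal A$ is a permutation automaton, summing (3) over all states shows that $H_1=H_0$. The skeleton is then a single vertex, and the condition says that the transition group is nilpotent.

*Bounded nesting.* Let $D_n$ be the language of well-nested strings of depth at most $n$, with $a$ opening and $b$ closing. Its automaton consists of a sink and one other component, whose states are separated by the depth function, an element of $H_1$. In a fork, one of $q_1,q_2$ would lie in that component. Reversibility would make it equal to $p$, and then $q_1=q_2$. So $K$ separates every $D_n$. These languages have unbounded dot-depth [3].

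*A failure without a fork.* The automaton of $\{aab,abb\}^*$ also consists of a sink and one reversible component, so it has no fork. Constant increments along that component must satisfy $2h_a+h_b=h_a+2h_b=0$. The skeleton is therefore a single vertex with two loops. No $b$-edge of the component leaves the initial state, so the quotient map is not a covering. No classifier recognizes this language from finitely many counts.

*Equations and congruences are not enough.* A string $x$ belongs to $(aa)^*b^+a^*$ exactly when $\binom x{bab}=0$, $\binom xb>0$, and $\binom x{ab}/\binom xb$ is even. Now fix finitely many count polynomials of degree at most $k$ and a modulus $m_0$. Choose $m\ge1$ with $\Phi_k(b^m)\equiv1\pmod{m_0}$. The strings $a^{i+1}b^{mj}a^l$ and $a^ib^{mj}a^{l+1}$ then have congruent $k$-decks. Each count polynomial is a polynomial in the three exponents, so for suitable positive $i,j,l$ the two strings also satisfy the same equations. Exactly one of them is in the language.

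### 5.2 Gapped Patterns of n-grams

Let $\mathcal D$ be a complete deterministic automaton, and write $\hat x$ for the sequence of transitions in its run on $x$. The subsequence counts of $\hat x$ are again the features of a rational kernel. For the automaton $\mathcal D_\ell$ that remembers the last $\ell$ letters, they count sequences of $(\ell+1)$-grams with arbitrary gaps. They include the ordinary $(\ell+1)$-gram counts, and so determine the corresponding mismatch features.

**Corollary 2.** *Given $\mathcal D$ and a deterministic automaton for $L$, one can decide in polynomial time whether, for some $k$, membership of $x$ in $L$ depends only on the $k$-deck of $\hat x$. One can also decide whether this holds for $\mathcal D_\ell$ for some $\ell$.*

*Proof.* For a string $w$ of transitions, let $\chi_q(w)$ be the number of its letters entering $q$ minus the number leaving $q$, plus 1 if $q$ is initial. On runs, $\chi_q$ indicates whether the run ends at $q$. Hence $w$ is a run exactly when
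$$\sum_eS_e\big((1-\chi_{o(e)})^2\big)(w)=0,$$
where $o(e)$ is the origin of $e$. The set of runs is therefore 3-determined. So the property holds exactly when the regular language $\{\hat x:x\in L\}$ is count-determined, and Theorem 3 applies.

Count-determined regular languages are closed under Boolean operations and quotients, and by (F2) under inverse morphisms. They thus correspond to a non-trivial pseudovariety $\mathbf V$ of monoids [6].

We use Straubing's delay theorem [18] in the following form. Suppose that, for some $\ell$, membership of a non-empty string $x$ in $L$ is a function of the state reached in $\mathcal D_\ell$ and of the image of $\hat x$ under a morphism to a monoid of $\mathbf V$. Then the same is true for $\ell$ equal to the size of the syntactic semigroup of $L\cap\Sigma^+$.

The state reached is given by the $\chi_q$, and a morphism to a monoid of $\mathbf V$ is determined by a deck. It therefore suffices to apply the first test to this one value of $\ell$. □

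## 6 Conclusion

We characterized the regular languages that can be recognized from finitely many subsequence counts, and gave a polynomial-time test for this property. The characterization applies to all classifiers built on these features. It also identifies the finite images of submonoids of nilpotent groups. Among the languages it describes, the star-free ones are exactly those that a hyperplane separates.

The proofs do not give good bounds on the order $k$ of the counts needed. We leave open whether an order polynomial in the size of the minimal automaton always suffices.

## References

1. J. Almeida, M. Kufleitner, and M. H. Shahzamanian. Nilpotency and strong nilpotency for finite semigroups. arXiv:1707.06868, 2017.
2. K. Auinger and B. Steinberg. A constructive version of the Ribes–Zalesskii product theorem. *Mathematische Zeitschrift*, 250, 2005.
3. J. A. Brzozowski and R. Knast. The dot-depth hierarchy of star-free languages is infinite. *Journal of Computer and System Sciences*, 16:37–55, 1978.
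4. A. Clark, C. Costa Florêncio, and C. Watkins. Languages as hyperplanes: grammatical inference with string kernels. *Machine Learning*, 82(3):351–373, 2011.
5. C. Cortes, L. Kontorovich, and M. Mohri. Learning languages with rational kernels. In *COLT*, 2007.
6. S. Eilenberg. *Automata, Languages and Machines*, volume B. Academic Press, 1976.
7. O. Klíma. Piecewise testable languages via combinatorics on words. *Discrete Mathematics*, 311, 2011.
8. L. Kontorovich, C. Cortes, and M. Mohri. Learning linearly separable languages. In *ALT*, pages 288–303, 2006.
9. M. Lejeune, M. Rigo, and M. Rosenfeld. On the binomial equivalence classes of finite words. arXiv:2001.11732, 2020.
10. J. C. Lennox and D. J. S. Robinson. *The Theory of Infinite Soluble Groups*. Oxford University Press, 2004.
11. M. Lothaire. *Combinatorics on Words*. Addison-Wesley, 1983.
12. S. Margolis, M. Sapir, and P. Weil. Closed subgroups in pro-V topologies and the extension problem for inverse automata. *International Journal of Algebra and Computation*, 11, 2001.
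13. W. Magnus, A. Karrass, and D. Solitar. *Combinatorial Group Theory*. Interscience, 1966.
14. M. Rigo and P. Salimov. Another generalization of abelian equivalence: binomial complexity of infinite words. *Theoretical Computer Science*, 601, 2015.
15. D. Marker. *Model Theory: An Introduction*. Springer, 2002.
16. Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.
17. I. Simon. Piecewise testable events. In *Automata Theory and Formal Languages*, pages 214–222, 1975.
18. H. Straubing. Finite semigroup varieties of the form V ∗ D. *Journal of Pure and Applied Algebra*, 36:53–94, 1985.
19. D. Thérien. Subword counting and nilpotent groups. In *Combinatorics on Words: Progress and Perspectives*. Academic Press, 1983.
20. A. Yang, B. Veseli, C. Barloy, M. Cadilhac, A. Krebs, C. Paperman, H. Straubing, and M. Hahn. Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433, 2026.
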